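# A REAL-VALUED FACTORIZATION IN CHOLESKY STORAGE FOR COMPLEX SHIFTED SYMMETRIC MATRICES WITH A BAND OR STRONGLY CHORDAL PATTERN

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study complex symmetric linear systems whose real part is an arbitrary real symmetric matrix and whose imaginary part is diagonal and positive. We give a direct method that factorizes the matrix in real arithmetic, without pivoting and without element growth. For a band matrix, and more generally for a suitably ordered strongly chordal pattern, the factor overwrites the real part. It thus needs half the storage of the complex $\mathrm{LDL}^{\mathrm T}$ factorization. The strongly chordal patterns are exactly those for which the method can avoid fill-in. The normwise rounding error in the inverse is only linear in the norm of the scaled matrix, and the factor can be stored with a nearly optimal number of bits that does not depend on this norm. Nondiagonal positive definite imaginary parts are treated by an iteration whose rate is independent of the real part. Given a lower bound on the smallest singular value, the factorization also solves real symmetric indefinite band systems in place, with a normwise forward error bound.

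*Keywords*: complex symmetric matrices; symmetric indefinite band matrices; direct methods; strongly chordal graphs; rounding errors

*MSC 2010*: 65F05, 65F50, 65G50

## 1. Introduction

Our subject is the linear system with $s$ right-hand sides

$$(A_{\mathrm R}+\mathrm iA_{\mathrm I})(X+\mathrm iY)=B_{\mathrm R}+\mathrm iB_{\mathrm I},\tag{1.1}$$

where $A_{\mathrm R},A_{\mathrm I}\in\mathbb R^{n\times n}$ are symmetric. Nothing is assumed about the spectrum of $A_{\mathrm R}$. Until Section 6, $A_{\mathrm I}$ is diagonal with positive diagonal entries.

This covers the shifted matrices $\zeta M-K$ with $\operatorname{Im}\zeta>0$, where $M$ is the identity or a lumped mass matrix. They occur in Green's function calculations and in contour integral eigensolvers [19], [20]. These eigensolvers need one factorization for each quadrature point, so memory is often the limiting resource.

The usual direct solver is the complex $\mathrm{LDL}^{\mathrm T}$ factorization. It needs no pivoting when both parts of the matrix are positive definite [11]. When only $A_{\mathrm I}$ is definite, its entries can grow by a factor of order $\|A_{\mathrm R}\|\,\|A_{\mathrm I}^{-1}\|$; see [16]. Pivoting controls this growth but increases the storage. Even for real symmetric indefinite matrices of half-bandwidth $\beta$, the band-preserving methods [12], [13] reserve about $2n\beta$ locations or more, against $n\beta$ for the Cholesky factorization.

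Real-valued methods avoid the complex factorization. The Frobenius inversion studied in [2] uses two real factorizations. Axelsson and Kucherov [1] obtained a rapidly convergent iteration with one real factorization when $A_{\mathrm R}$ is positive definite and $A_{\mathrm I}$ is semidefinite.

Futamura, Yano, Imakura and Sakurai [6] treated indefinite $A_{\mathrm R}$ by a block conjugate gradient method that factorizes only $A_{\mathrm R}+\gamma A_{\mathrm I}$, with real $\gamma$. This halves the memory of the factor. However, the iteration count depends on the spectrum, and ranges from 7 to 116 in their experiments. The matrix $A_{\mathrm R}$ must also be kept, and the real factorization requires pivoting in general. When the matrix is kept, storage can also be traded for repeated solves by implicit block schemes [8].

We ask whether real arithmetic and half the memory can be had from a direct method. We show that they can for band, envelope and all other strongly chordal patterns. The factor overwrites $A_{\mathrm R}$, no pivoting is done, and the norms of the reduced matrices never increase. The main observation is that a complex symmetric elimination step is equivalent to a real orthogonal similarity, applied after changing the sign of the pivot.

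Several ingredients have precedents.

- Obtaining an inverse from the orthogonal factor of a QR factorization alone is the device of the QDWH iteration [17]. Kressner and Šušnjara [14] compute that factor for band matrices with about $2n\beta$ rotations.
- Real rotations combined with diagonal phases are the building blocks of orthogonal symplectic reductions [18].
- Cascades of rotations are standard for lossless time-varying systems [3], and the triangular matrix in (2.3) below is familiar from factorization updates [10].

To our knowledge, the symmetric recurrence (2.4), which needs only one real number per matrix entry, is new. So are its connection with strongly chordal graphs and the error bounds that follow from it.

The method has limitations. It uses more arithmetic than unpivoted $\mathrm{LDL}^{\mathrm T}$. Its error bound is a forward bound, and we do not prove backward stability. For nested dissection on grids it has the usual orders of storage and work, but we do not obtain the factor of two there.

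Section 2 derives the factorization, and Section 3 determines its fill-in. Section 4 analyzes rounding errors and the number of bits needed. Section 5 gives the implementation. Section 6 contains extensions and a comparison of costs, and Section 7 concludes.

## 2. Real-valued formulation

In this section we derive the elimination step and the base algorithm. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

With $H:=A_{\mathrm I}^{-1/2}A_{\mathrm R}A_{\mathrm I}^{-1/2}$, each column of (1.1) becomes

$$(H+\mathrm iI)\boldsymbol z=\boldsymbol g,\tag{2.1}$$

where $\boldsymbol g=A_{\mathrm I}^{-1/2}(\boldsymbol b_{\mathrm R}+\mathrm i\boldsymbol b_{\mathrm I})$ and $\boldsymbol z=A_{\mathrm I}^{1/2}(\boldsymbol x+\mathrm i\boldsymbol y)$. Define

$$R(H):=(H+\mathrm iI)^{-1},\qquad S(H):=I-2\mathrm iR(H)=(H-\mathrm iI)(H+\mathrm iI)^{-1}.$$

We have $\|R(H)\|\leqslant1$. For real symmetric $H$ and $\widetilde H$, the resolvent identity therefore gives

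$$\|S(H)-S(\widetilde H)\|\leqslant2\|H-\widetilde H\|.\tag{2.2}$$

Partition

$$H=\begin{pmatrix}a&\boldsymbol h^{\mathrm T}\\ \boldsymbol h&T\end{pmatrix},\qquad \boldsymbol h=(h_2,\dots,h_n)^{\mathrm T}.$$

Put $r_1:=\sqrt{1+a^2}$, $\omega:=(a-\mathrm i)/r_1$ and $\Omega:=\operatorname{diag}(\omega,1,\dots,1)$. For $k=2,\dots,n$, put

$$r_k:=\sqrt{r_{k-1}^2+h_k^2},\qquad c_k:=r_{k-1}/r_k,\qquad \sigma_k:=h_k/r_k.$$

Let $G_k$ be the rotation of the $(1,k)$ plane with

$$G_k\boldsymbol e_1=c_k\boldsymbol e_1+\sigma_k\boldsymbol e_k,\qquad G_k\boldsymbol e_k=c_k\boldsymbol e_k-\sigma_k\boldsymbol e_1.$$

It is the identity when $h_k=0$. Set $Q:=G_2\cdots G_n$.

By induction, $G_2\cdots G_k\boldsymbol e_1=(r_1\boldsymbol e_1+\sum_{2\leqslant l\leqslant k}h_l\boldsymbol e_l)/r_k$. Consequently, for $k\geqslant2$,

$$Q\boldsymbol e_k=c_k\boldsymbol e_k-\frac{\sigma_k}{r_{k-1}}\Bigl(r_1\boldsymbol e_1+\sum_{2\leqslant l<k}h_l\boldsymbol e_l\Bigr).\tag{2.3}$$

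Write the last $n-1$ columns of $Q$ as $\begin{pmatrix}\boldsymbol w^{\mathrm T}\\W\end{pmatrix}$. By (2.3), $W$ is upper triangular with positive diagonal. We define the *reduced matrix*

$$H':=W^{\mathrm T}TW-a\boldsymbol w\boldsymbol w^{\mathrm T}.\tag{2.4}$$

It is the trailing block of $Q^{\mathrm T}\operatorname{diag}(-a,T)\,Q$.

**Proposition 2.1.** *The matrix $H'$ is real symmetric, $\|H'\|\leqslant\|H\|$, and*

$$S(H)=\Omega Q\begin{pmatrix}1&0\\0&S(H')\end{pmatrix}Q^{\mathrm T}\Omega,\tag{2.5}$$

$$\operatorname{tr}\arctan H=\arctan a+\operatorname{tr}\arctan H'.\tag{2.6}$$

P r o o f. The matrix $H'$ is a compression of $\operatorname{diag}(-a,T)$, whose norm is at most $\|H\|$.

Since $Q$ is orthogonal and its first column is parallel to $(r_1,\boldsymbol h^{\mathrm T})^{\mathrm T}$,

$$\boldsymbol w\boldsymbol w^{\mathrm T}+W^{\mathrm T}W=I,\qquad r_1\boldsymbol w+W^{\mathrm T}\boldsymbol h=0.$$

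Let $A:=H+\mathrm iI$ and $d:=a+\mathrm i$, so that $\omega d=r_1$ and $\omega r_1=\omega^2d=\bar d$. Put

$$V:=\begin{pmatrix}\omega\boldsymbol w^{\mathrm T}\\W\end{pmatrix}=\Omega Q\begin{pmatrix}0\\I\end{pmatrix}.$$

Then $\boldsymbol e_1^{\mathrm T}AV=r_1\boldsymbol w^{\mathrm T}+\boldsymbol h^{\mathrm T}W=0$, and

$$\begin{aligned}V^{\mathrm T}AV&=(\omega^2d-2\omega r_1)\boldsymbol w\boldsymbol w^{\mathrm T}+W^{\mathrm T}(T+\mathrm iI)W\\&=(-a+\mathrm i)\boldsymbol w\boldsymbol w^{\mathrm T}+W^{\mathrm T}TW+\mathrm iW^{\mathrm T}W=H'+\mathrm iI.\end{aligned}$$

The matrix $[\boldsymbol e_1,V]$ is nonsingular because $W$ is. Hence

$$A^{-1}=d^{-1}\boldsymbol e_1\boldsymbol e_1^{\mathrm T}+VR(H')V^{\mathrm T}.$$

Since $I-2\mathrm id^{-1}\boldsymbol e_1\boldsymbol e_1^{\mathrm T}=\Omega^2=\Omega QQ^{\mathrm T}\Omega$, we obtain (2.5).

Now take determinants in (2.5) and use $(x-\mathrm i)/(x+\mathrm i)=-\mathrm e^{2\mathrm i\arctan x}$. This shows that the two sides of (2.6) differ by a multiple of $\pi$. The difference is continuous in $H$ and vanishes at $H=0$, so it is zero. □

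The reduced system has the same form as (2.1), so the step can be repeated.

---
**Algorithm 1.** Base algorithm.

1: $H_1=H$
2: **for** $j=1,\dots,n$ **do**
3: &emsp; Store the first column of $H_j$ as $(L_{jj},\dots,L_{nj})^{\mathrm T}$
4: &emsp; If $j<n$, compute $H_{j+1}=H_j'$ by applying the rotations of this step to $\operatorname{diag}(-a,T)$
5: **end for**

---

We index $H_j$ by $j,\dots,n$. Column $j$ of the real lower triangular array $L$ determines the matrices $\Omega_j$ and $Q_j$ of step $j$. We regard them as acting on coordinates $j,\dots,n$ of $\mathbb C^n$, and set

$$U(L):=\Omega_1Q_1\,\Omega_2Q_2\cdots\Omega_nQ_n.$$

This matrix is defined and unitary for every real array $L$. Applying Proposition 2.1 repeatedly gives the following result.

**Theorem 2.1.** *For every real symmetric $H$, Algorithm 1 runs to completion in real arithmetic, with $\|H_j\|\leqslant\|H\|$ for all $j$. With $U=U(L)$,*

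$$(H+\mathrm iI)^{-1}=\frac1{2\mathrm i}\,(I-UU^{\mathrm T}).\tag{2.7}$$

Thus $L$ alone suffices to solve (2.1).

## 3. Real-valued factorization without fill-in

In this section we find the patterns on which $L$ can overwrite $H$.

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$. Let $\mathcal S(\mathcal G)$ be the space of real symmetric matrices whose off-diagonal nonzeros lie on edges of $\mathcal G$. Its dimension $\nu$ is $n$ plus the number of edges. Let $N_j[k]$ be the set of vertices $l\geqslant j$ that are equal or adjacent to $k$.

The numbering is a *strong elimination ordering* if, for every $j$,

$$k,l\in N_j[j],\quad k<l\qquad\Longrightarrow\qquad N_j[k]\subseteq N_j[l].\tag{3.1}$$

The case $k=j$ of (3.1) is the condition for Cholesky factorization without fill-in. Graphs that admit a strong elimination ordering are called *strongly chordal*. They were introduced by Farber [5], and include trees and interval graphs.

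**Theorem 3.1.** *Algorithm 1 creates no nonzero outside the pattern of $\mathcal G$, for every $H\in\mathcal S(\mathcal G)$, if and only if the numbering is a strong elimination ordering. In that case $H\mapsto L$ is a bijection from $\mathcal S(\mathcal G)$ onto the real lower triangular arrays with the same pattern.*

P r o o f. We first show that the first step has no fill-in for all $H$ if and only if (3.1) holds for $j=1$.

Assume (3.1), and let $k_1<k_2<\dots$ be the neighbors of vertex 1. Only the rotations $G_{k_t}$ can differ from the identity. We claim that, just before $G_{k_t}$ is applied, the trailing block has the pattern of $\mathcal G$ and row 1 is supported in $N_1[k_t]$.

This is true initially, since the matrix is $\operatorname{diag}(-a,T)$. The rotation $G_{k_t}$ combines rows and columns $1$ and $k_t$. Both rows are supported in $N_1[k_t]$, which contains the indices $1$ and $k_t$, so they remain supported there. Since $N_1[k_t]\subseteq N_1[k_{t+1}]$, the claim follows by induction.

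Conversely, suppose that the first step never has fill-in. Take $h_k=1$ for all neighbors $k$ of vertex 1. By (2.3), $w_k\neq0$ and $W_{kl}\neq0$ for all neighbors $k\leqslant l$. Also $W\boldsymbol e_p=\boldsymbol e_p$ for $p\notin N_1[1]$. We make two choices of $a$ and $T$.

- With $a=1$ and $T=0$, we get $H'=-\boldsymbol w\boldsymbol w^{\mathrm T}$. Hence $N_1[1]$ is a clique.
- Let $k<l$ be neighbors of vertex 1, and let $p\in N_1[k]\setminus N_1[1]$. With $a=0$ and $T=\boldsymbol e_k\boldsymbol e_p^{\mathrm T}+\boldsymbol e_p\boldsymbol e_k^{\mathrm T}$, we get $H'_{lp}=W_{kl}\neq0$. Hence $p\in N_1[l]$.

Together these give (3.1) for $j=1$.

Finally, suppose that the first step has no fill-in, and fix $a$ and $\boldsymbol h$. Then $T\mapsto H'$ is an affine map of $\mathcal S(\mathcal G-1)$ into itself. It is injective because $W$ is nonsingular, so it is bijective. Thus $H_2$ ranges over all of $\mathcal S(\mathcal G-1)$, and both assertions follow by induction on $n$. □

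Taking the rotations of a step in another order does not enlarge the class of graphs. The same proof shows that the closed neighborhoods of the neighbors of each pivot must then be nested in that order. Every induced subgraph therefore has a vertex with this property, and this characterizes strongly chordal graphs [5].

The next proposition supplies examples and covers arbitrary patterns. The structure in it is the one used for sparse Householder vectors in [9].

**Proposition 3.1.** *Take a rooted forest on $\{1,\dots,n\}$ in which parents have larger numbers than their children. For each $k$, let $P_k$ be a path from a descendant of $k$, possibly $k$ itself, up to $k$. Join $k$ to all other vertices of $P_k$. The numbering is a strong elimination ordering of the resulting graph. In particular:*

(a) *band and envelope patterns have no fill-in;*

(b) *every numbered graph $\mathcal G$ is contained in a graph that satisfies (3.1) and lies in the Cholesky pattern of $\mathcal G^2$. Here $\mathcal G^2$ joins vertices at distance at most two.*

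P r o o f. Let $k<l$ belong to $N_j[j]$. Then $P_l$ contains the whole segment from $j$ to $l$, and $k$ lies on this segment. Let $p\in N_j[k]$.

If $p\leqslant k$, then $p$ and $j$ lie on $P_k$ and $p\geqslant j$. So $p$ lies between $j$ and $k$, and hence on $P_l$. If $p>k$, then both $P_p$ and $P_l$ pass through $k$. So the smaller of $p,l$ lies on the path of the larger. In both cases $p\in N_j[l]$.

For (a), use the chain $1,2,\dots,n$ as the forest.

For (b), use the elimination forest of $\mathcal G^2$, and start $P_k$ at the smallest element of $N_1[k]$ in $\mathcal G$. The set $N_1[k]$ is a clique of $\mathcal G^2$, so it lies on one path to a root. Hence $P_k$ contains every lower neighbor of $k$. Row $k$ of a Cholesky pattern contains the tree path from each lower neighbor of $k$ up to $k$ [15], so it contains $P_k$. □

From now on we assume (3.1), after adding edges by Proposition 3.1(b) if necessary.

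## 4. Accuracy and storage of the factorization

In this section we bound the rounding errors. We use the standard model of floating-point arithmetic with unit roundoff $u$, without overflow or underflow. Only one triangle of each symmetric matrix is stored. Put

$$m_j:=|N_j[j]|,\qquad \tau:=\sum_{j=1}^nm_j^2.$$

For half-bandwidth $\beta$ we have $\tau\leqslant n(\beta+1)^2$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 4.1.** *Let $m=m_1$ and $m^2u\leqslant c$. The computed reduced matrix differs from $H'$ by at most $Cm^2u\|H\|$ in norm. The computed product of $\Omega Q$, or its transpose, with a vector $\boldsymbol y$ has error at most $Cm^2u\|\boldsymbol y\|$.*

P r o o f. The numbers $r_k$ are formed from nonnegative terms, so each nontrivial rotation adds $O(u)$ to their relative error. Thus $\omega$, $c_k$ and $\sigma_k$ have relative errors at most $Cmu$.

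Apply one rotation $G$ to a symmetric matrix $Z$. Only two rows and the corresponding columns change. Each new entry is a combination of at most four old entries of these rows, with coefficients of modulus at most one. Its error is at most $Cmu$ times the sum of the moduli of those entries.

Every row of $Z$ has norm at most $\|Z\|$. The computed matrix is therefore $G^{\mathrm T}ZG+\Delta$, where $\Delta$ is symmetric and

$$\|\Delta\|\leqslant\|\Delta\|_{\mathrm F}\leqslant Cmu\|Z\|.$$

There are fewer than $m$ rotations, and exact rotations preserve norms. The total error is at most $((1+Cmu)^m-1)\|H\|\leqslant Cm^2u\|H\|$. The same argument applies to vectors. □

**Theorem 4.1.** *Suppose that $\tau u\leqslant c$. Let $\widehat L$ be the computed array, let $\widehat U=U(\widehat L)$ be the exactly unitary matrix that it defines, and put $\widehat R=(I-\widehat U\widehat U^{\mathrm T})/(2\mathrm i)$. Then*

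$$\|\widehat R-R(H)\|\leqslant C\tau u\|H\|,\tag{4.1}$$

$$\Bigl|\sum_j\arctan\widehat L_{jj}-\operatorname{tr}\arctan H\Bigr|\leqslant Cn\tau u\|H\|.\tag{4.2}$$

*The solution of (2.1) computed from (2.7) satisfies*

$$\|\widehat{\boldsymbol z}-\boldsymbol z\|\leqslant C\tau u\,(1+\|H\|)\,\|\boldsymbol g\|.\tag{4.3}$$

P r o o f. Let $\widehat H_j$ be the computed matrices, and let $\widehat H_j'$ be the exact reduction of $\widehat H_j$. By Lemma 4.1,

$$\delta_j:=\|\widehat H_{j+1}-\widehat H_j'\|\leqslant Cm_j^2u\|\widehat H_j\|.$$

Since $\|\widehat H_j'\|\leqslant\|\widehat H_j\|$, we have $\|\widehat H_j\|\leqslant\mathrm e^{C\tau u}\|H\|\leqslant2\|H\|$. Therefore $\sum_j\delta_j\leqslant C\tau u\|H\|$.

Column $j$ of $\widehat L$ is exactly the first column of $\widehat H_j$. So the factors in (2.5), applied to $\widehat H_j$, are exactly the $j$th factors of $\widehat U$.

Let $\widehat U_j$ be the product of the factors from step $j$ onward, restricted to coordinates $j,\dots,n$. Put $\varepsilon_j:=\|S(\widehat H_j)-\widehat U_j\widehat U_j^{\mathrm T}\|$. By unitary invariance and (2.2),

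$$\varepsilon_j=\|S(\widehat H_j')-\widehat U_{j+1}\widehat U_{j+1}^{\mathrm T}\|\leqslant2\delta_j+\varepsilon_{j+1},\qquad\varepsilon_n=0.$$

Summing gives (4.1).

By Weyl's inequality, replacing $\widehat H_j'$ by $\widehat H_{j+1}$ changes the trace of the arctangent by at most $n\delta_j$. Hence (4.2) follows from (2.6).

By Lemma 4.1, the two sweeps and the subtraction in (2.7) evaluate $\widehat R\boldsymbol g$ with error at most $C\tau u\|\boldsymbol g\|$. Together with (4.1), this gives (4.3). □

The diagonal scaling that leads to (2.1) causes relative errors $O(u)$ in the entries. It changes $H$ by at most $C\sqrt n\,u\|H\|$, which the same bounds absorb because $\tau\geqslant n$.

The dependence on $\|H\|$ in (4.1) matches the conditioning of the problem. If $H$ is singular and $u\|H\|\leqslant1$, adding $u\|H\|I$ to $H$ already changes $R(H)$ by at least $u\|H\|/\sqrt2$.

The bound (4.3) is relative to $\|\boldsymbol g\|$, which is the natural measure for spectral filters. When $\|\boldsymbol z\|\ll\|\boldsymbol g\|$, it is weaker than the bound for a backward stable solver.

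The precision needed to *store* the factor does not depend on $\|H\|$ at all.

**Theorem 4.2.** *Let $0<\varepsilon<1/4$.*

(a) *For every $H\in\mathcal S(\mathcal G)$, a string of $\nu\lceil\log_2(2\nu/\varepsilon)\rceil$ bits specifies a unitary $\widetilde U$, with the same product form as $U$, such that*

$$\Bigl\|\frac1{2\mathrm i}(I-\widetilde U\widetilde U^{\mathrm T})-R(H)\Bigr\|\leqslant\varepsilon.$$

(b) *Every fixed-length encoding that determines $R(H)$ to within $\varepsilon$, for all $H\in\mathcal S(\mathcal G)$ with $\|H\|\leqslant1$, needs at least $\nu\log_2(1/(4\varepsilon))$ bits.*

P r o o f. (a) The matrix $U$ is a product of $\nu$ rotations and phases. Each is given by an angle in a fixed interval of length $\pi$. Rounding an angle to $b$ bits changes its factor by at most $\pi2^{-b-1}$. With $b=\lceil\log_2(2\nu/\varepsilon)\rceil$, we get $\|\widetilde U-U\|\leqslant\varepsilon$. Hence $\|\widetilde U\widetilde U^{\mathrm T}-UU^{\mathrm T}\|\leqslant2\varepsilon$, and (2.7) applies.

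(b) The unit ball of $\mathcal S(\mathcal G)$ contains at least $(4\varepsilon)^{-\nu}$ matrices at pairwise distances greater than $4\varepsilon$. Indeed, the closed balls of radius $4\varepsilon$ around a maximal such set cover it, and we can compare volumes. For two of these matrices,

$$H-\widetilde H=(H+\mathrm iI)\bigl(R(\widetilde H)-R(H)\bigr)(\widetilde H+\mathrm iI).$$

The outer factors have norm at most $\sqrt2$, so $\|R(H)-R(\widetilde H)\|>2\varepsilon$. The two matrices therefore need different codes. □

The two bounds differ by $O(\log n)$ bits per entry.

## 5. Efficient algorithmic implementation

In this section we give the in-place form of Algorithm 1. The row that is discarded at the end of each step is held in a scalar $\alpha$ and one work vector $\boldsymbol v$. The symbols $H_{kl}$ and $H_{lk}$ denote the same location.

---
**Algorithm 2.** In-place factorization for a strong elimination ordering.

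**Input:** the lower triangle of $H\in\mathcal S(\mathcal G)$
**Output:** $L$, in the same locations

1: **for** $j=1,\dots,n$ **do**
2: &emsp; $\alpha=-H_{jj}$; $\;r=\sqrt{1+H_{jj}^2}$; $\;\boldsymbol v=0$
3: &emsp; **for** $k\in N_j[j]\setminus\{j\}$ in increasing order **do**
4: &emsp;&emsp; $\rho=\sqrt{r^2+H_{kj}^2}$; $\;c=r/\rho$; $\;\sigma=H_{kj}/\rho$; $\;r=\rho$
5: &emsp;&emsp; $(v_l,H_{kl})\leftarrow(cv_l+\sigma H_{kl},\;cH_{kl}-\sigma v_l)$ for $l\in N_j[k]\setminus\{j,k\}$
6: &emsp;&emsp; $\begin{pmatrix}\alpha&v_k\\v_k&H_{kk}\end{pmatrix}\leftarrow\begin{pmatrix}c&\sigma\\-\sigma&c\end{pmatrix}\begin{pmatrix}\alpha&v_k\\v_k&H_{kk}\end{pmatrix}\begin{pmatrix}c&-\sigma\\\sigma&c\end{pmatrix}$
7: &emsp; **end for**
8: **end for**

---

The proof of Theorem 3.1 shows that line 5 visits all required entries. Line 2 needs to clear only the positions used in the previous step.

The rotation $(j,k)$ costs $6|N_j[k]|+O(1)$ operations. For half-bandwidth $\beta$, the total is at most $9n\beta^2+O(n\beta+n)$. In general it is $O(\sum_k(1+\deg k)^2)$, since vertex $k$ is the upper index of at most $\deg k$ rotations.

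A solve applies $U^{\mathrm T}$ in a forward sweep and $U$ in a backward sweep. The rotations are regenerated from $L$ and shared by all right-hand sides. The cost for $s$ right-hand sides is $O(\nu s)$.

Now consider a regular grid in dimension $d=2$ or $3$ with a fixed stencil. Order it by nested dissection [7], with separators thick enough for $\mathcal G^2$, and apply Proposition 3.1(b).

Let a vertex lie in the separator of a box of side $\ell$. Its lower neighbors lie on one path through the separators of nested boxes. Its higher neighbors lie in its own separator or in the boundary layer of its box. Its degree is therefore $O(\ell^{d-1})$, and there are $O(n/\ell)$ such vertices. Summing over dyadic $\ell$ gives:

- storage $O(n\log n)$ and work $O(n^{3/2})$ in two dimensions;
- storage $O(n^{4/3})$ and work $O(n^2)$ in three dimensions.

The constants are larger than those of the Cholesky factorization.

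The factor also gives entries of the Green's function, as triangular factors do in [4].

**Proposition 5.1.** *The entries of $R(H)$ on the pattern of $\mathcal G$, including its diagonal, can be computed from $L$ in $O(\sum_k(1+\deg k)^2)$ operations. Under the assumption of Theorem 4.1, each has error at most $C\tau u(1+\|H\|)$.*

P r o o f. Evaluate (2.5) for $j=n,n-1,\dots,1$. Within step $j$, the rotations now act in decreasing order of $k$.

Before rotation $k$, suppose that the trailing block is known on the pattern and that row $j$ is known on $N_j[k]$. These entries determine the new rows $j$ and $k$ on $N_j[k]$. By (3.1), this set contains the set needed for the next rotation, and it contains $N_j[j]$. Thus no other entries are required.

For the error bound, regard all untracked entries as updated exactly. The argument of Lemma 4.1 then shows that the computed entries belong to a matrix within $C\tau u$ of $\widehat U\widehat U^{\mathrm T}$. Now apply (4.1). □

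## 6. Extensions and examples

In this section we first remove the assumption that $A_{\mathrm I}$ is positive diagonal. Choose a positive diagonal matrix $D$, scale (1.1) by $D$ instead of $A_{\mathrm I}$, and put

$$H=D^{-1/2}A_{\mathrm R}D^{-1/2},\qquad E=D^{-1/2}A_{\mathrm I}D^{-1/2}-I.$$

The system becomes $\boldsymbol z=R(H)(\boldsymbol g-\mathrm iE\boldsymbol z)$. With an approximation $\widetilde R$ of $R(H)$, iterate

$$\boldsymbol z_0=0,\qquad\boldsymbol z_{k+1}=\widetilde R(\boldsymbol g-\mathrm iE\boldsymbol z_k).\tag{6.1}$$

This iteration does not use $A_{\mathrm R}$, so the factorization can still overwrite it. Subtraction gives

$$\boldsymbol z_{k+1}-\boldsymbol z=-\mathrm i\widetilde RE(\boldsymbol z_k-\boldsymbol z)+(\widetilde R-R(H))(\boldsymbol g-\mathrm iE\boldsymbol z).\tag{6.2}$$

**6.1. Nondiagonal imaginary part.** Let $A_{\mathrm I}$ be positive definite. Let $\mu_1\leqslant\mu_n$ be the extreme eigenvalues of $\operatorname{diag}(A_{\mathrm I})^{-1}A_{\mathrm I}$, and put

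$$D=\tfrac12(\mu_1+\mu_n)\operatorname{diag}(A_{\mathrm I}),\qquad q=\frac{\mu_n-\mu_1}{\mu_n+\mu_1}.$$

**Theorem 6.1.** *Let $\widetilde R=(I-\widetilde U\widetilde U^{\mathrm T})/(2\mathrm i)$ with $\widetilde U$ unitary, and let $\varepsilon=\|\widetilde R-R(H)\|$. For every $A_{\mathrm R}$, the iterates (6.1) satisfy*

$$\|\boldsymbol z_k-\boldsymbol z\|\leqslant q^k\|\boldsymbol z\|+\frac{\varepsilon\|\boldsymbol g\|}{(1-q)^2}.$$

P r o o f. We have $\|E\|=q$ and $\|\widetilde R\|\leqslant1$. Moreover, $\|\boldsymbol z\|\leqslant\|\boldsymbol g\|+q\|\boldsymbol z\|$, so $\|\boldsymbol g-\mathrm iE\boldsymbol z\|\leqslant\|\boldsymbol g\|/(1-q)$. Apply (6.2) repeatedly. □

For $\zeta M-K$, the factor $q$ depends on neither $K$ nor $\zeta$. If $M$ is the consistent mass matrix of linear tetrahedral elements, then $\mu_n/\mu_1\leqslant5$ on every mesh [21], so $q\leqslant2/3$.

**6.2. Real symmetric indefinite systems.** Now let $A_{\mathrm I}=0$ and $D=\eta I$, with $\eta>0$. An imaginary shift then takes the place of pivoting, and the factor occupies exactly the storage of a Cholesky factor.

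**Theorem 6.2.** *Let $A_{\mathrm R}\in\mathcal S(\mathcal G)$ be nonsingular, and assume (3.1).*

(a) *Suppose that $C\tau u\|A_{\mathrm R}\|\leqslant\eta\leqslant\sigma_{\min}(A_{\mathrm R})/2$. Then Algorithm 2 and (6.1), both in floating-point arithmetic, give approximations to $\boldsymbol x=A_{\mathrm R}^{-1}\boldsymbol b$ with*

$$\|\widehat{\boldsymbol x}_k-\boldsymbol x\|\leqslant2^{-k}\|\boldsymbol x\|+C\tau u\,\frac{\|A_{\mathrm R}\|\,\|\boldsymbol b\|}{\eta^2}.$$

(b) *Suppose that $Cn\tau u\|A_{\mathrm R}\|\leqslant\eta\leqslant\sigma_{\min}(A_{\mathrm R})/n$. Then the number of negative eigenvalues of $A_{\mathrm R}$ is the integer nearest to*

$$\frac n2-\frac1\pi\sum_j\arctan\widehat L_{jj}.$$

P r o o f. (a) Here $E=-I$, $\|R(H)\|\leqslant1/\sqrt5$ and $\|\boldsymbol z\|\leqslant\|\boldsymbol g\|/2$. By (4.1), with a sufficiently large constant in the hypothesis, $\|\widehat R\|\leqslant1/2$.

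Rounding adds an error of at most $C\tau u(\|\boldsymbol g\|+\|\boldsymbol z_k\|)$ to each step of (6.1). By induction, $\|\boldsymbol z_k\|\leqslant2\|\boldsymbol g\|$. Since $\|H\|\geqslant2$, equations (6.2) and (4.1) give

$$\|\boldsymbol z_{k+1}-\boldsymbol z\|\leqslant\tfrac12\|\boldsymbol z_k-\boldsymbol z\|+C\tau u\|H\|\,\|\boldsymbol g\|.$$

Sum this recurrence and undo the scaling.

(b) Every eigenvalue $\lambda$ of $H$ satisfies $|\lambda|\geqslant n$, so $|\arctan\lambda-\frac\pi2\operatorname{sign}\lambda|\leqslant1/n$. These errors total at most $1$. The error in (4.2) is at most $1/2$ by the hypothesis, and $3/2<\pi/2$. □

If $\eta$ is within a constant factor of $\sigma_{\min}(A_{\mathrm R})$, the limiting error in (a) is $O(\tau u)\operatorname{cond}(A_{\mathrm R})\|A_{\mathrm R}^{-1}\|\,\|\boldsymbol b\|$.

**6.3. Comparison.** Table 1 lists the leading terms of the costs for a band matrix with diagonal $A_{\mathrm I}$, for $1\ll\beta\ll n$. The entries are storage and operation counts; no timings are reported.

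| Method | Real numbers in the factor | Real operations to factorize | Pivoting | Iteration |
|---|---|---|---|---|
| Complex band LU | $6n\beta$ | at most $16n\beta^2$ | yes | no |
| Complex $\mathrm{LDL}^{\mathrm T}$ | $2n\beta$ | $4n\beta^2$ | omitted | no |
| Real block CG [6] | at least $n\beta$, with $A_{\mathrm R}$ kept | at least $n\beta^2$ | in general | yes |
| Algorithm 2 | $n\beta$ | $9n\beta^2$ | no | no |

Table 1. Costs for half-bandwidth $\beta$.

The unpivoted complex factorization does not satisfy a bound like (4.1). Take

$$H=\begin{pmatrix}0&t&t\\t&0&0\\t&0&0\end{pmatrix},$$

where $t$ is a power of two and $t^2u>1$. The first Schur complement of $H+\mathrm iI$ is

$$\mathrm i\begin{pmatrix}t^2+1&t^2\\t^2&t^2+1\end{pmatrix}.$$

In binary arithmetic it rounds to a singular matrix, and the factorization breaks down. In double precision this happens at $t=2^{27}$. For that value, the quantity $\tau u\|H\|$ in Theorem 4.1 is about $3\times10^{-7}$.

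## 7. Conclusions

We have shown that a complex symmetric matrix with positive diagonal imaginary part can be factorized by real rotations, without pivoting or element growth. The factorization can be done without fill-in exactly for strongly chordal patterns, which include band and envelope matrices. For these patterns, a direct method attains the halving of memory that motivates real-valued iterations.

The normwise error in the inverse matches the conditioning up to a factor that depends only on the pattern. The factor can be stored within $O(\log n)$ bits per entry of the minimum. It also yields selected entries of the inverse, an iteration for nondiagonal imaginary parts, and a solver and inertia count for real indefinite matrices.

Two questions are left open. The first is whether some direct method can work in the same storage, with solves of comparable cost, on every chordal pattern, including those produced by nested dissection. The second is whether backward stability can be obtained in this storage.
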